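\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}

\title{Exact Simulation of Tempered Stable Bridges\\ at Uniformly Bounded Cost per Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact method for simulating a stable or classical tempered stable L\'evy process conditioned on its terminal value. It covers every $\alpha\in(0,2)$ and uses no numerical integration. The expected cost per point is bounded by an absolute constant, whatever the parameters, the times, and the terminal value. Two-sided tempered processes also need a single set-up step, whose cost is doubly logarithmic in the strength of the tempering.
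\end{abstract}

\section{Introduction}

Tempered stable (TS) L\'evy processes have the small jumps of a stable process and lighter tails, see \cite{Rosinski}. The best known are the classical tempered stable (CTS) processes, which include the CGMY model of \cite{CGMY}. Their increments can be simulated exactly. For $\alpha<1$, \cite{Devroye09} gave a method with uniformly bounded cost. The infinite variation case, $\alpha\ge1$, was recently treated by \cite{Grabchak}, who applies rejection sampling to an elementary joint density that has the TS density as a marginal.

Increments do not suffice when one wants to refine a path that has already been drawn, stratify on its endpoint, or fill in the gaps between observations. These tasks require the \emph{bridge}, that is, the process conditioned on its terminal value. Exact bridge samplers are available when the density is elementary, as for gamma and $1/2$-stable processes, see \cite{AL} and \cite{HHM}. For TS subordinators, \cite{KK} simulate from a saddlepoint approximation of the bridge. \cite{FT} give a rejection method for the midpoint of a bridge when the densities are unimodal. It uses values of the density, and its acceptance probability tends to zero as the endpoint moves into a light tail. To our knowledge, no exact method with uniformly bounded cost has been given for TS bridges, or even for stable bridges.

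We give such a method for all $\alpha\in(0,2)$. The bound on the cost holds for every endpoint, however unlikely, which matters when endpoints come from data or when times are chosen adaptively. The difficulty is that the bridge has no fixed shape. In a light tail it is nearly Gaussian. In a heavy tail it makes one large jump, so its marginals are bimodal. For $\alpha$ near $2$, both behaviors can have comparable probability at the same endpoint. As in \cite{Grabchak}, we replace each stable density by a joint density. We then need two further results. The first bounds the totally skewed stable density from above and below, uniformly in $\alpha$ and on the whole line. The second gives an efficient envelope for a product of two such bounds.

Section \ref{sec: main} states the main theorem and proves these two results. Section \ref{sec: alg} contains the algorithms and completes the proof. Section \ref{sec: lik} gives an application to likelihoods. Section \ref{sec: ext} treats isotropic stable and normal tempered stable bridges in $\mathbb R^d$ and lists what remains open.

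We use the following conventions. We write $U(a,b)$ for the uniform distribution and $\mathrm{Exp}(1)$ for the standard exponential distribution. Cost is measured as in \cite{Devroye86}: an arithmetic operation, a comparison, an evaluation of an elementary function, and a $U(0,1)$ variate each cost one unit. The letters $c$ and $C$ denote positive \emph{absolute} constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. All constants can be extracted from the proofs, and those that the algorithms use are fixed once and for all. At $\alpha=1$, formulas are interpreted by continuity.

\section{Main Results}\label{sec: main}

For $\alpha\in(0,2)$, set $\eps=\alpha-1$, $\delta=2-\alpha$, and
$$
K(z)=\frac{z^\alpha-\alpha z}{\alpha\eps},\qquad L(z)=K'(z)=\frac{z^\eps-1}{\eps}.
$$
Let $f$ be the continuous density with $\int e^{zx}f(x)\rd x=e^{K(z)}$ for $z\ge0$. It is a totally left-skewed $\alpha$-stable density, normalized so as to vary continuously with $\alpha$. For $\sigma>0$ and $\ell\in(0,\infty]$, a \emph{one-sided TS process} is a L\'evy process $Y$ with
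$$
\log \rE e^{zY_t}=t\big(K(\sigma z+\sigma/\ell)-K(\sigma/\ell)\big),\qquad z\ge0.
$$
Up to a shift and a rescaling of $\sigma$, the law of $Y_1$ is the $\mathrm{TS}_-(\alpha,\ell,\sigma)$ distribution of \cite{Grabchak}. The choice $\ell=\infty$ gives a stable process. Comparing Laplace transforms shows that $Y_t$ has density
\begin{equation}\label{eq: pt}
p_t(x)=\frac{e^{x/\ell-tK(\sigma/\ell)}}{\sigma t^{1/\alpha}}\,
f\left(\frac{x-\sigma(t^{1/\alpha}-t)/\eps}{\sigma t^{1/\alpha}}\right).
\end{equation}

A \emph{CTS process} is a process of the form
$$
X_t=Y^{(1)}_t-Y^{(2)}_t+\mu t,
$$
where $\mu\in\mathbb R$ and the $Y^{(j)}$ are independent one-sided TS processes with parameters $(\alpha,\ell_j,\sigma_j)$. We allow one of the two components to be absent. Every non-Gaussian stable process on the line is of this form. Let $q_t$ be the continuous density of $X_t$. If $q_T(y)>0$, the bridge of $X$ to $y$ at time $T$ is the Markov process whose density at times $t_1<\dots<t_n$ in $(0,T)$ is
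\begin{equation}\label{eq: bridge}
\frac{1}{q_T(y)}\prod_{i=1}^{n+1}q_{t_i-t_{i-1}}(x_i-x_{i-1}),
\qquad t_0=x_0=0,\ \ t_{n+1}=T,\ \ x_{n+1}=y.
\end{equation}

\begin{thrm}\label{thrm: main}
Let $X$ be a CTS process with any $\alpha\in(0,2)$, let $T>0$, and let $q_T(y)>0$. Set
$$
\kappa=T^{1/\alpha}\max\{\sigma_1,\sigma_2\}\left(1/\ell_1+1/\ell_2\right)
$$
if both components are present, and $\kappa=0$ otherwise. Algorithm \ref{alg: bridge} simulates the bridge exactly at any $n$ times in $(0,T)$, and its expected cost is at most
$$
C\big(n+\log\log(16+\kappa)\big).
$$
The times may be supplied one by one, and each may depend on the values already returned.
\end{thrm}

\begin{remark}
We have $\kappa=0$ for all stable processes and all one-sided TS processes, so the bound is $Cn$ in those cases. We assume that each new time comes with its two neighbors among the earlier times. This is automatic if the times are increasing or are produced by bisection.
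\end{remark}

\subsection{Results for the stable density}

When $1+\eps x>0$, define
$$
\zeta(x)=(1+\eps x)^{1/\eps},\qquad V(x)=\zeta(x)^\alpha/\alpha,\qquad g(x)=\zeta(x)^{1-\alpha/2}e^{-V(x)},
$$
and set $g(x)=0$ otherwise. Thus $L(\zeta(x))=x$ and $V'=\zeta$. Let
$$
F(x)=\begin{cases}
g(x) & \mbox{if } x\ge0,\\
(1+\eps x)^{-1-\alpha}e^{-V(x)} & \mbox{if } x<0 \mbox{ and } \alpha\le1/3,\\
\delta(1-x)^{-1-\alpha}+g(-x-2/\eps) & \mbox{if } x<-4 \mbox{ and } \alpha>3/2,\\
(1-x)^{-1-\alpha} & \mbox{otherwise.}
\end{cases}
$$

\begin{thrm}\label{thrm: density}
There are absolute constants $c_0,C_0>0$ such that, for all $\alpha\in(0,2)$ and $x\in\mathbb R$,
$$
c_0F(x)\le f(x)\le C_0F(x).
$$
Moreover, if $F(x)>0$, then a Bernoulli variable with success probability $f(x)/(C_0F(x))$ can be simulated exactly at expected cost at most $C$.
\end{thrm}

\begin{remark}
For fixed $\alpha$, the two-sided bound follows from the classical asymptotics in \cite{Zolotarev}. What we need is its uniformity. In the third line of $F$, a mirror image of the light tail appears inside the heavy tail. It becomes the left Gaussian tail as $\alpha\to2$. For symmetric stable laws, an asymptotic splitting into a Gaussian term and a power term is due to \cite{NS}.
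\end{remark}

The proof rests on three lemmas. For $\theta\in(0,\pi)$ and $w>0$, let
$$
S=\frac{\sin(\eps\theta)}{\eps\sin\theta},\qquad R=(\alpha w)^{1/\alpha},\qquad r=RS^{-1/\alpha},\qquad
\chi(\theta,w)=\frac1\eps\left(r^\eps\,\frac{\sin(\alpha\theta)}{\alpha\sin\theta}-1\right).
$$
In our normalization, the formula of \cite{CMS} says that $\chi(\Theta,W)$ has density $f$ when $\Theta\sim U(0,\pi)$ and $W\sim\mathrm{Exp}(1)$ are independent. For $0<\theta<\theta^*=\min\{\pi,\pi/\alpha\}$, let
$$
A(\theta)=S\left(\frac{\alpha\sin\theta}{\sin(\alpha\theta)}\right)^{\alpha/\eps}.
$$

\begin{lemma}\label{lemma: SA}
1. We have $1\le S\le\theta/\sin\theta$ and $S\asymp1+\min\{\alpha,\delta\}/(\pi-\theta)$. If $\alpha\ge1$, then $S\le1+5\delta/\sin\theta$.\\
2. We have $\log A(\theta)\ge\alpha\theta^2/2$. If $\theta\le1$, then $\log A(\theta)\le C\alpha\theta^2$.
\end{lemma}

\begin{proof}
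Write $\sinc u=(\sin u)/u$, so that $S=\sinc(|\eps|\theta)/\sinc\theta$. On $[0,\pi]$ the function $\sinc$ is decreasing, $\sinc u\asymp\pi-u$, and $|\sinc'|\le1/2$. The first two facts give the first two claims, since $1-|\eps|=\min\{\alpha,\delta\}$. The third gives $(S-1)\sin\theta\le\delta\theta^2/2\le5\delta$ for $\alpha\ge1$.

Next, $-\log\sinc u=\sum_{k\ge1}c_ku^{2k}$ for $|u|<\pi$, where $c_1=1/6$ and $0<c_k\le2\pi^{-2k}$. Hence
$$
\log A(\theta)=\sum_{k\ge1}c_k\theta^{2k}\left(\alpha+\alpha^2+\dots+\alpha^{2k}+1-\eps^{2k}\right).
$$
The bracket equals $3\alpha$ when $k=1$, and it always lies between $0$ and $\alpha(4^k+2k)$. This proves the second part.
\end{proof}

For $\alpha<1$, the lower bound on $\log A$ is the one used by \cite{Devroye09}. The first formula in the next lemma is the representation of \cite{Zolotarev}. Its integrand is sharply peaked in the heavy tail when $\alpha$ is near $1$. The second formula, which integrates by parts along the same contour, avoids this.

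\begin{lemma}\label{lemma: rep}
1. If $1+\eps x>0$, then, with $\zeta=\zeta(x)$ and $V=V(x)$,
\begin{equation}\label{eq: rep1}
f(x)=\frac{\zeta e^{-V}}{\pi}\int_0^{\theta^*}a(\theta)\rd\theta,\qquad a(\theta)=A(\theta)e^{-V(A(\theta)-1)}.
\end{equation}
2. For fixed $w$, the function $\chi(\cdot,w)$ decreases strictly from $L(R)$ to $-\infty$. For $x<L(R)$, let $\theta(x,w)$ solve $\chi(\theta,w)=x$, and let $b(x,w)$ be the value of $r\sin\theta$ there. For $x\ge L(R)$, set $\theta(x,w)=b(x,w)=0$. Then, for all $x$,
\begin{equation}\label{eq: rep2}
f(x)=\frac1\pi\int_0^\infty e^{-w}b(x,w)\rd w.
\end{equation}
\end{lemma}

\begin{proof}
If $1+\eps x>0$, then $\chi(\theta,w)>x$ exactly when $\theta<\theta^*$ and $w>V(x)A(\theta)$. Thus $\int_x^\infty f=\pi^{-1}\int_0^{\theta^*}e^{-V(x)A(\theta)}\rd\theta$, and differentiation gives \eqref{eq: rep1}.

For the second part, the identity $\sin(\alpha\theta)/\sin\theta=\cos(\eps\theta)+\eps S\cos\theta$ gives
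\begin{equation}\label{eq: chi}
\alpha\chi=L(r)-1+r^\eps\left(S\cos\theta-\frac{1-\cos(\eps\theta)}{\eps}\right).
\end{equation}
The fraction is at most $\pi$ in absolute value, and $r^\eps S=R^\eps S^{1/\alpha}$. If $S\ge9$, then $\theta>3\pi/4$ by Lemma \ref{lemma: SA}, and so the bracket is at most $\pi-S/\sqrt2\le-S/3$. Since $r\le R$,
\begin{equation}\label{eq: largeS}
\alpha\chi\le L(R)-R^\eps S^{1/\alpha}/3\qquad\mbox{whenever } S\ge9.
\end{equation}
Therefore $\chi\to-\infty$ as $\theta\to\pi$. Also, $\chi\to L(R)$ as $\theta\to0$.

Put $z=re^{i\theta}$ and $x=\chi(\theta,w)$, and use principal branches in $K$ and $L$. Direct calculation gives $\operatorname{Im}K(z)=x\operatorname{Im}z$ and $\operatorname{Im}(K(z)\bar z)=w\operatorname{Im}z$. Together these say that $K(z)-xz+w=0$, and hence
$$
(L(z)-x)\,\rd z=z\,\rd x-\rd w.
$$
Since $\operatorname{Im}L(z)=r^\eps S\sin\theta>0$, the number $k=\operatorname{Im}(1/(L(z)-x))$ is negative. At fixed $w$, we get $\rd\theta=\operatorname{Im}(\rd z/z)=k\,\rd x$, which proves the monotonicity. At fixed $x$, we get $\rd b=\operatorname{Im}\rd z=-k\,\rd w$. Thus $-\partial_x\theta=\partial_wb$ on $\{x<L(R)\}$.

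Now $\int_x^\infty f=\pi^{-1}\int_0^\infty e^{-w}\theta(x,w)\rd w$. By Tonelli's theorem, $f(x)=\pi^{-1}\int e^{-w}\partial_wb\,\rd w$ for almost every $x$, the integral being over $\{w:x<L(R)\}$. When this set is nonempty, $b$ tends to $0$ at its lower end. Indeed, either the lower end is $0$ and $b\le R\to0$, or it is $V(x)$ and $A(\theta)=w/V(x)\to1$, which forces $\theta\to0$. Integration by parts gives \eqref{eq: rep2} for almost every $x$. Both sides are continuous in $x$, so it holds for all $x$.
\end{proof}

The function $b$ is defined implicitly, but it can be compared with a random threshold exactly.

\begin{lemma}\label{lemma: compare}
Let $\alpha>1/3$, $x\in\mathbb R$, $w,\beta>0$, and $U\sim U(0,1)$. Whether $U\beta<b(x,w)$ can be decided at expected cost at most $C$.
\end{lemma}

\begin{proof}
We may assume that $x<L(R)$. Use the coordinate $\xi=\log\tan(\theta/2)$ and set $H(\xi)=\log(S^{-1/\alpha}\sin\theta)$. We must compare $h=\log(U\beta/R)$ with $H(\xi_*)$, where $\xi_*$ corresponds to $\theta(x,w)$. One evaluation of $\chi$ tells us on which side of a given point $\xi_*$ lies. We have
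$$
|H'(\xi)|=\left|\left(1+\frac1\alpha\right)\cos\theta-\frac{\cos(\eps\theta)}{\alpha S}\right|\le7.
$$
Further, $\sin\theta\asymp e^{-|\xi|}$, and Lemma \ref{lemma: SA} gives $S\asymp\max\{1,\delta e^\xi/2\}$. Hence $|H-H_0|\le C_1$ for an absolute constant $C_1$, where
$$
H_0(\xi)=-|\xi|-\alpha^{-1}\max\{0,\xi+\log(\delta/2)\}.
$$
This function is piecewise linear, with slope $1$ for $\xi<0$ and slopes at most $-1$ for $\xi>0$. So $\{|H_0-h|\le C_1\}$ consists of at most two explicit intervals, of total length at most $4C_1$.

Locate $\xi_*$ relative to their endpoints. If it lies outside the intervals, then the sign of $H(\xi_*)-h$ is that of $H_0-h$ on the component that contains it. Otherwise, bisect. After $k$ steps we know $H(\xi_*)$ to within $C2^{-k}$. The comparison is then still undecided only if $\log U$ lies in a fixed interval of length $C2^{-k}$. Since the density of $\log U$ is at most $1$, this has probability at most $C2^{-k}$. Summing over $k$ completes the proof.
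\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: density}]
If $\alpha<1$ and $1+\eps x\le0$, then $f(x)=F(x)=0$. In each remaining case we write $f(x)=\int\varphi$, using \eqref{eq: rep1} or \eqref{eq: rep2}. We then find $\bar\varphi\ge\varphi$ with $\int\bar\varphi\le C_0F(x)$, such that $\bar\varphi$ can be integrated and sampled at bounded cost. This gives the upper bound. It also gives the Bernoulli variable: draw a point from the density proportional to $\bar\varphi$ and independent $U,U'\sim U(0,1)$, and report success if $U\bar\varphi<\varphi$ at that point and $U'C_0F(x)<\int\bar\varphi$. For \eqref{eq: rep2}, the first test is carried out with Lemma \ref{lemma: compare}.

\emph{Case 1: $x\ge0$.} Here $\zeta\ge1$ and $V\ge1/2$, so $Ae^{-V(A-1)/2}\le2$. Lemma \ref{lemma: SA} gives $V(A-1)\ge\zeta^\alpha\theta^2/2$, and so we have the half normal bound
$$
a(\theta)\le2e^{-\zeta^\alpha\theta^2/4}.
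$$
For $\theta\le\zeta^{-\alpha/2}$ the same lemma gives $V(A-1)\le C$, and so $a(\theta)\ge c$. Thus $f(x)\asymp g(x)$.

\emph{Case 2: $x<0$ and $\alpha\le1/3$.} Here $\alpha V<1$ and $F(x)=\zeta e^{-V}(\alpha V)^{-\alpha}$. We must show that $\int a\asymp(\alpha V)^{-\alpha}$. If $V\ge1$, then $(\alpha V)^{-\alpha}\asymp1$. In this case $a\le1$ everywhere and $a\ge c$ on $(0,1)$, which suffices.

Suppose that $V<1$. Put $p=\alpha/(1-\alpha)\le1/2$, $\psi=\pi-\theta$, and $\psi_0=(\alpha V)^{1-\alpha}<1$. Since $\sin(\alpha\theta)/(\alpha\sin\theta)\asymp1/\psi$, Lemma \ref{lemma: SA} gives $A\asymp\psi^{-p}+\alpha\psi^{-1-p}$. Note that $\alpha\psi_0^{-1-p}=1/V$ and $\psi_0^{-p}=(\alpha V)^{-\alpha}$. Hence
$$
a\le e\min\{A,1/V\}\le C\left(\psi^{-p}+\alpha\max\{\psi,\psi_0\}^{-1-p}\right).
$$
Since $\alpha\asymp p$, the right side has integral at most $C\psi_0^{-p}$. For $\psi\ge\psi_0$ we have $VA\le C$, and therefore
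$$
\int a\ge c\int_{\psi_0}^\pi\left(\psi^{-p}+\alpha\psi^{-1-p}\right)\rd\psi\ge c\psi_0^{-p}.
$$

\emph{Case 3: $x<0$ and $\alpha>1/3$, upper bound.} We may assume that $x<L(R)$. Evaluate $S$ and $r$ at $\theta=\theta(x,w)$, and write $s=\sin\theta$. Put $\eta=1/(1+\alpha)$. Since $\eps\ge-\eta$, we have
$$
-L(r)=\int_r^1u^{\eps-1}\rd u\le r^{-\eta}/\eta\le3R^{-\eta}S^{1/\alpha}.
$$
With \eqref{eq: chi}, this gives $1-x\le CS^{1/\alpha}R^{-\eta}(1+R)^2$. Raising this to the power $1+\alpha$, we get
\begin{equation}\label{eq: b}
b=RS^{-1-1/\alpha}\cdot Ss\le C(1+R)^6(1-x)^{-1-\alpha}\,Ss.
\end{equation}
As $Ss\le\pi$, it follows that $e^{-w}b\le C(1-x)^{-1-\alpha}e^{-w/2}$. This suffices unless $\alpha>3/2$ and $x<-4$.

In that case put $x'=-x-2/\eps>0$, and now let $\zeta=\zeta(x')$ and $V=V(x')$. Then
$$
\zeta^\eps=|1+\eps x|=\frac{r^\eps}{\alpha}\,|\cos(\eps\theta)+\eps S\cos\theta|
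\le r^\eps S\,\frac{1+\eps|\cos\theta|}{\alpha}
\le R^\eps S^{1/\alpha}\left(1-\frac{\eps s^2}{2\alpha}\right).
$$
Taking logarithms, and using $\log S\le5\delta/s$ and $\eps>1/2$, we obtain
\begin{equation}\label{eq: s}
\frac{s^2}{2}\le\frac wV-1+\frac{10\delta}{s}.
\end{equation}
If $s\le20\delta(1+w)$, then $Ss\le s+5\delta\le25\delta(1+w)$, and we use \eqref{eq: b}. Otherwise, the last term in \eqref{eq: s} is less than $1/(2+2w)$. Then \eqref{eq: s} forces $w>V/2$, so this term is less than $1/V$. With $v=w-V+1$, we conclude that $v>0$ and $s^2\le2v/V$. Since $R\le\zeta(1+2v)$, we get $b\le Rs\le C\zeta^{1-\alpha/2}(1+v)^2$. Combining the two alternatives,
$$
e^{-w}b\le C\delta(1-x)^{-1-\alpha}e^{-w/2}+Cg(x')e^{-v/2}1_{\{v>0\}}.
$$
The right side is a combination of two exponential densities with total mass at most $CF(x)$.

\emph{Case 3, lower bound.} Let $w\in[4,5]$, so that $R\asymp1$. We have $A(\theta(0,w))=\alpha w\ge4/3$, and so $\theta(x,w)\ge\theta(0,w)\ge c$ by Lemma \ref{lemma: SA}. The same lemma then gives $Ss\ge c\delta$. By \eqref{eq: largeS}, $S^{1/\alpha}\le C(1-x)$. The equality in \eqref{eq: b} and \eqref{eq: rep2} now yield
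\begin{equation}\label{eq: lower}
f(x)\ge c\delta(1-x)^{-1-\alpha},\qquad x<0.
\end{equation}
This settles $\alpha\le3/2$.

Let $\alpha>3/2$ and $x\le-4$, define $x'$, $\zeta$, and $V$ as above, and put $\psi=\zeta^{-\alpha/2}/2\le1/2$. We claim that $f(x)\ge cg(x')$. If $\delta\ge\psi^3$, then \eqref{eq: lower} and $1-x\le5\zeta$ give $f(x)\ge c\zeta^{-6}\ge cg(x')$. Suppose that $\delta<\psi^3$. Then $\delta\pi+\alpha\psi<\pi/2$, and at $\theta=\pi-\psi$ we have
$$
-\frac{\sin(\alpha\theta)}{\alpha\sin\theta}=\frac{\sin(\delta\pi+\alpha\psi)}{\alpha\sin\psi}\ge\sinc(\alpha\psi)\ge e^{-C\psi^2},
\qquad S\le1+\frac{5\delta}{\sin\psi}\le e^{C\psi^2}.
$$
Thus $-(1+\eps\chi(\pi-\psi,w))\ge R^\eps e^{-C\psi^2}$. Since $V\psi^2\le1$, this is at least $\zeta^\eps$ for all $w\ge V+C_2$, where $C_2$ is an absolute constant. For such $w$, we get $\theta(x,w)\le\pi-\psi$. Also, $\theta(x,w)>\pi/\alpha>\pi/2$ because $1+\eps x<0$. Hence $s\ge\sin\psi$, $S\le C$, and $b\ge c\zeta\psi$. Integrating over $w\ge V+C_2$ proves the claim.

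In particular, $f(-4)\ge c$ when $\alpha>3/2$, and $f(0)\ge c$ by Case 1. Stable densities are unimodal \citep{Yamazato}, so $f\ge c$ on $[-4,0]$.
\end{proof}

\subsection{Results for products}

By \eqref{eq: pt}, each conditional density that we need will be proportional to
\begin{equation}\label{eq: target}
e^{\lambda x}f\left(\frac{x-\mu_1}{s_1}\right)f\left(\frac{x-\mu_2}{s_2}\right),
\end{equation}
where $\lambda,\mu_1,\mu_2\in\mathbb R$ and $s_1,s_2$ are nonzero and may have either sign. Let $P$ be this function with $F$ in place of $f$.

A \emph{simple envelope} of an integrable function $Q\ge0$ is a function $\bar Q\ge Q$ with $\int\bar Q\le C\int Q$ that is a sum of at most $C$ terms. Each term must be a multiple of $e^{kx}$ or of $|x-o|^k$, for some $k,o\in\mathbb R$, restricted to an interval. Such a function can be integrated, and sampled by inversion, at bounded cost.

\begin{thrm}\label{thrm: product}
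Assume that $P$ is integrable, and let $\kappa=|\lambda|\max\{|s_1|,|s_2|\}$. A simple envelope $\bar P$ of $P$ can be computed at cost at most $C\log\log(16+\kappa)$.
\end{thrm}

Call a function \emph{tame} if a simple envelope of it can be computed at bounded cost. Tameness is preserved by $\asymp$ and by sums of boundedly many terms. We will split $P$ into products of two kinds of pieces, and we use one lemma for each kind. The condition on $\rho'$ in the first lemma is self-concordance in the sense of \cite{NN}.

\begin{lemma}\label{lemma: convex}
Let $Q=Ge^{-\Phi}$ on an interval $J$, where $G,\rho>0$ and
$$
\Phi''=\rho^{-2},\qquad|\rho'|\le1/20,\qquad|(\log G)'|\le2/\rho.
$$
Suppose that we know a point $m\in J$ that either minimizes $\Phi$ on $J$ or satisfies $|\Phi'(m)|\rho(m)\le1$. Then a simple envelope of $Q$ is
$$
\bar Q(x)=CQ(m)\exp\left\{-\Phi'(m)(x-m)-2|x-m|/\rho(m)\right\},\qquad x\in J.
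$$
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $x>m$. Put $u=(x-m)/\rho(m)$. For $u\le7$ we have $\rho\asymp\rho(m)$ on $[m,x]$, and so $Q\asymp\bar Q$ there. Next, bound $\rho$ on $[m,x]$ by the Lipschitz condition, starting from either endpoint, and integrate $\rho^{-2}$. This gives
$$
\Phi'(x)-\Phi'(m)\ge\frac{u}{1+u/10}\max\left\{\frac1{\rho(m)},\frac1{\rho(x)}\right\}.
$$
For $u\ge7$ the first factor exceeds $4$, and hence $(\log Q)'\le-\Phi'(m)-2/\rho(m)=(\log\bar Q)'$. So $Q\le\bar Q$ for a suitable $C$. Finally, if $J$ has points to the right of $m$, then $\Phi'(m)\ge-1/\rho(m)$. Thus $\bar Q$ decays at rate at least $1/\rho(m)$, and a fixed fraction of its mass on $J\cap(m,\infty)$ lies in $\{u\le7\}$.
\end{proof}

A \emph{tail piece} is a positive multiple of
$$
T(u)=u^{-\gamma}\exp(-\beta u^{-p}),\qquad u=|x-o|,
$$
restricted to an interval that does not contain $o$. Here $\gamma,\beta\ge0$. If $\alpha\le1/3$, then $p=\alpha/(1-\alpha)$. If $\alpha>1/3$, then $\beta=0$ and $p$ plays no role. We require that $\gamma+p\beta u^{-p}\le\Gamma$ on the interval, where $\Gamma\ge1$ is an absolute constant. This gives $|(\log T)'|\le\Gamma/u$, and $T(u')\asymp T(u)$ whenever $u/3\le u'\le3u$.

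\begin{lemma}\label{lemma: tail}
An integrable product of an exponential function and one or two tail pieces is tame.
\end{lemma}

\begin{proof}
With one tail piece, the product is a multiple of $T(u)e^{ku}$. Where $|k|u\ge2\Gamma$, its logarithmic derivative lies between $k/2$ and $3k/2$. There it is dominated by the multiple of $e^{ku/2}$ that agrees with it at its maximum, and the ratio of the masses is at most $3$. Where $|k|u\le2\Gamma$, we may drop the factor $e^{ku}$, which leaves $T$. Where $\beta u^{-p}\le100$, we have $T\asymp u^{-\gamma}$. On what remains, substitute $v=\log u$. The density becomes $e^{-\Phi(v)}$, where
$$
\Phi(v)=(\gamma-1)v+\beta e^{-pv},\qquad|\rho'|=\tfrac12\left(\beta e^{-pv}\right)^{-1/2}\le1/20.
$$
The minimizer of $\Phi$ on an interval is explicit, so Lemma \ref{lemma: convex} applies. Its envelope is piecewise exponential in $v$, and hence piecewise a power of $u$.

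With two tail pieces, let $u_j=|x-o_j|$ and $D=|o_1-o_2|$. Where $u_1\le D/2$, the distance $u_2$ varies by a factor of at most $3$, so $T_2$ is comparable to a constant. The same holds with the indices exchanged. Everywhere else, $1/3\le u_2/u_1\le3$. There $T_1(u_1)T_2(u_2)\asymp T_1(u_1)T_2(u_1)$, which is a single tail piece with $3\Gamma$ in place of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: product}]
A \emph{core piece} of depth $M\ge1$ is a function $g((x-\mu)/s)$ restricted to an interval on which $\zeta^\alpha\ge M$. Here $\zeta$ and $V$ are evaluated at $(x-\mu)/s$, and derivatives are taken in $x$. With $\rho=|s|\zeta^{\alpha/2-1}$, we have
\begin{equation}\label{eq: core}
V'=\zeta/s,\qquad V''=\rho^{-2},\qquad
|(\log\zeta)'|=\frac{\zeta^{-\eps}}{|s|}\le\frac{1}{\rho\sqrt M},\qquad|\rho'|\le\frac1{\sqrt M}.
\end{equation}

For any fixed $M$, the part of $g$ on which $1\le\zeta^\alpha\le M$ is comparable to a tail piece. If $\alpha>1/3$, this is because it is comparable to a constant. If $\alpha\le1/3$, put $u=\zeta^\eps$, which is an affine function of $x$. Then
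$$
g=(\zeta^\alpha)^{\alpha-1/2}\,u^{-1-\alpha}\exp(-u^{-p}/\alpha),
$$
and we may take $\Gamma=3+2M$. The terms of $F$ that do not involve $g$ are tail pieces too. Hence the $j$th factor $F$ in $P$ is comparable to a sum of boundedly many tail pieces and core pieces of depth $400$, the latter with $s=\pm s_j$. Expand the product. All the resulting terms are integrable, and those with two tail pieces are tame by Lemma \ref{lemma: tail}. Two kinds of terms remain.

\emph{A tail piece and a core piece.} Let $\Gamma$ be the constant of the tail piece, and put $M=(20\Gamma)^2$. The part of the core with $\zeta^\alpha\le M$ is comparable to a tail piece, so Lemma \ref{lemma: tail} covers it. Let $J$ be the remaining interval, on which $|\rho'|\le1/(20\Gamma)$, and let $x_1$ be its endpoint nearest to $o$. If $\zeta=\infty$ at $x_1$, set $\rho(x_1)=0$.

Within distance $2\Gamma\rho(x_1)$ of $x_1$ we have $\rho\asymp\rho(x_1)$. By \eqref{eq: core}, the core is comparable there to an explicit multiple of $e^{-V'(x_1)x}$, and Lemma \ref{lemma: tail} applies again. On the rest of $J$,
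$$
\Gamma\rho(x)\le\Gamma\rho(x_1)+|x-x_1|/20\le|x-x_1|\le|x-o|,
$$
and so $|(\log T)'|\le1/\rho$. We may therefore apply Lemma \ref{lemma: convex} with $\Phi=V-\lambda x$ and $G=T\zeta^{1-\alpha/2}$. The minimizer of $\Phi$ is explicit, since it either solves $\zeta=\lambda s$ or is an endpoint at which $\zeta$ is finite.

\emph{Two core pieces.} Absorb the signs into $s_1$ and $s_2$, and let $J$ be the common interval. Take
$$
\Phi=V_1+V_2-\lambda x,\qquad G=(\zeta_1\zeta_2)^{1-\alpha/2},\qquad\rho^{-2}=\rho_1^{-2}+\rho_2^{-2}.
$$
By \eqref{eq: core}, $|\rho'|\le\sum_j(\rho/\rho_j)^3|\rho_j'|\le1/20$ and $|(\log G)'|\le2/\rho$. It remains to find the point $m$ of Lemma \ref{lemma: convex}.

The minimizer $m_0$ of $V_1+V_2$ on $J$ is explicit. If $s_1s_2>0$, it is an endpoint. Otherwise, it is the point of $J$ nearest to the solution of $\zeta_1/|s_1|=\zeta_2/|s_2|$. This equation becomes linear in $x$ on raising it to the power $\eps$, or on taking logarithms if $\eps=0$. If $\lambda=0$, we take $m=m_0$.

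By reflection, we may now assume that $\lambda>0$. If $\Phi'(m_0)\ge0$, or if $m_0$ is the right endpoint of $J$, then we again take $m=m_0$. Otherwise $-\lambda\le\Phi'(m_0)<0$. Let $m_1$ be the largest point of $J$ at which neither of the increasing functions $\zeta_j/s_j$ exceeds its value at $m_0$ by more than $\lambda$. This point is explicit, and the minimizer of $\Phi$ lies in $[m_0,m_1]$. If $\Phi'(m_1)\le0$, we take $m=m_1$. Otherwise $\Phi'$ has a root in this bracket.

On the bracket, $\Phi'$ varies by at most $2\lambda$. Each $\zeta_j\ge1$ varies by at most $\kappa$, so $\log\zeta_j$ varies by at most $\log(1+\kappa)$. Bisect first in the coordinate $\log\zeta_1$ and then in $\log\zeta_2$. After at most $C\log\log(16+\kappa)$ steps, we have a bracket of some length $\Delta$ on which both vary by at most $1/8$. On it, $\Phi''$ varies by a factor of at most $e^{1/4}$. By \eqref{eq: core}, $|(\log\zeta_j)'|\le e^{1/8}/(8\Delta)$, and so $|\Phi'''|\le e^{1/8}\Phi''/(4\Delta)$.

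Now run Newton's method, projecting each iterate $x_k$ onto the bracket. The errors satisfy $e_{k+1}\le e_k^2/(4\Delta)$, whence $e_k\le4\Delta\cdot4^{-2^k}$. Since $\Phi''\le2e^{1/4}\lambda/\Delta$ and $\rho\le|s_1|$, we get
$$
|\Phi'(x_k)|\rho(x_k)\le11\kappa\,4^{-2^k}.
$$
This is at most $1$ after $C\log\log(16+\kappa)$ steps, and we then take $m=x_k$.
\end{proof}

\section{Simulation Algorithms}\label{sec: alg}

Algorithm \ref{alg: product} simulates from \eqref{eq: target} by combining the envelope of Theorem \ref{thrm: product} with the Bernoulli variables of Theorem \ref{thrm: density}. No equation has to be solved exactly by iteration. The point $m$ only positions a valid envelope, and the comparisons in Lemma \ref{lemma: compare} end after finitely many steps.

\begin{algorithm}[ht]
\caption{Simulation from the density proportional to \eqref{eq: target}}\label{alg: product}
\begin{algorithmic}[1]
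\State \textbf{compute} the envelope $\bar P$ of Theorem \ref{thrm: product}
\State \textbf{draw} $x$ from the density proportional to $\bar P$, and $U\sim U(0,1)$
\State \textbf{if} $U\bar P(x)\ge P(x)$, \textbf{go to} Step 2
\State \textbf{draw} the Bernoulli variables of Theorem \ref{thrm: density} at $(x-\mu_1)/s_1$ and $(x-\mu_2)/s_2$, independently
\State \textbf{if} both succeed, \textbf{return} $x$; \textbf{otherwise go to} Step 2
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor: product}
If \eqref{eq: target} has a finite and positive integral, then Algorithm \ref{alg: product} is exact. Each trial is accepted with probability at least $c$, and the expected cost is at most $C\log\log(16+|\lambda|\max\{|s_1|,|s_2|\})$.
\end{cor}

\begin{proof}
The probability that a trial proposes a point in $\rd x$ and accepts it is \eqref{eq: target} multiplied by $\rd x/(C_0^2\int\bar P)$. So the output has the required law, and the acceptance probability is at least $(c_0/C_0)^2\int P/\int\bar P\ge c$. The trials are independent and identically distributed, and each has bounded expected cost. The result follows from Wald's identity and Theorem \ref{thrm: product}.
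\end{proof}

Algorithm \ref{alg: bridge} first divides the terminal value between the two components of $X$. It then refines each component separately. We write $p_t^{(j)}$ for the density of $Y_t^{(j)}$, and we treat an absent component as identically zero.

\begin{algorithm}[ht]
\caption{Simulation of the bridge of a CTS process to $y$ at time $T$}\label{alg: bridge}
\begin{algorithmic}[1]
\State \textbf{set} $y'=y-\mu T$ and $Y^{(1)}_0=Y^{(2)}_0=0$
\If{both components are present}
\State \textbf{draw} $x$ with density proportional to $p_T^{(1)}(x)\,p_T^{(2)}(x-y')$, using Algorithm \ref{alg: product}
\State \textbf{set} $Y_T^{(1)}=x$ and $Y_T^{(2)}=x-y'$
\Else
\State \textbf{set} the terminal value of the single component so that $Y_T^{(1)}-Y_T^{(2)}=y'$
\EndIf
\For{each requested time $t$, with neighbors $t_-<t<t_+$ among $0$, $T$, and the earlier times}
\For{each component $j$ that is present}
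\State \textbf{draw} $Y_t^{(j)}$, using Algorithm \ref{alg: product}, with density proportional to
\Statex \hspace{5em} $p^{(j)}_{t-t_-}\big(x-Y^{(j)}_{t_-}\big)\;p^{(j)}_{t_+-t}\big(Y^{(j)}_{t_+}-x\big)$
\EndFor
\State \textbf{output} $X_t=Y_t^{(1)}-Y_t^{(2)}+\mu t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thrm: main}]
Suppose that both components are present. The other case is the same with Step 3 omitted. The function in Step 3 has integral $q_T(y)\in(0,\infty)$. Given $x$, consider independent bridges of the two components to $x$ and $x-y'$. Multiplying their densities by that of $x$ cancels their normalizing constants. What remains is the product of the densities of all increments of both components, divided by $q_T(y)$. Integrating out the increments of the first component, with the values of $X$ held fixed, gives \eqref{eq: bridge}. So the difference of the two bridges, plus the drift, is the bridge of $X$.

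By the Markov property, Step 10 draws the value of a component bridge from its conditional law given all values drawn so far. This remains true when $t$ is chosen on the basis of those values. The normalizing constant of that law is almost surely positive and finite. The algorithm is therefore exact by Corollary \ref{cor: product}.

By \eqref{eq: pt}, the function in Step 3 is a multiple of \eqref{eq: target} with $\lambda=1/\ell_1+1/\ell_2$ and $s_j=\sigma_jT^{1/\alpha}$. Its expected cost is thus at most $C\log\log(16+\kappa)$. In Step 10 the two exponential factors cancel, so $\lambda=0$. The conditional expected cost of that step is at most $C$, whatever has happened before. Summing over the $n$ times completes the proof.
\end{proof}

\section{Likelihoods}\label{sec: lik}

One motivation given by \cite{Grabchak} is inference, since TS densities are hard to compute. Our results give unbiased estimates of these densities whose \emph{relative} error is uniformly bounded, even far in the tails.

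\begin{cor}
In the setting of Theorem \ref{thrm: main}, a number $D$ with $cD\le q_T(y)\le D$ can be computed at cost at most $C\log\log(16+\kappa)$. After this, independent Bernoulli variables with success probability $q_T(y)/D$ can be simulated at expected cost at most $C$ each.
\end{cor}

\begin{proof}
With one component, this follows from \eqref{eq: pt} and Theorem \ref{thrm: density}. With two, $q_T(y)$ is an explicit constant $N$ times the integral of \eqref{eq: target}, with the parameters of Step 3 of Algorithm \ref{alg: bridge}. Take $D=NC_0^2\int\bar P$. By the proof of Corollary \ref{cor: product}, a trial of Algorithm \ref{alg: product} is accepted with probability $q_T(y)/D\ge c$.
\end{proof}

Multiplying the average of $k$ such variables by $D$ gives a nonnegative unbiased estimate of $q_T(y)$ with relative variance at most $1/(ck)$. Given $n$ observed increments, take $k\ge n/c$ and multiply independent estimates. The result is an unbiased estimate of the likelihood with relative variance at most $e-1$, for all data and parameters at which the likelihood is positive. This is the input required by the pseudo-marginal method of \cite{AR}.

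\section{Extensions and Conclusions}\label{sec: ext}

The method also applies to subordinated Brownian motion in any dimension. Let $Y$ be a one-sided TS process with $\alpha<1$, so that $\tau_t=\sigma t/(1-\alpha)-Y_t$ is a driftless TS subordinator. Let $B$ be an independent standard Brownian motion in $\mathbb R^d$, and let $v\in\mathbb R^d$. Then $X_t=B_{\tau_t}+v\tau_t$ is a \emph{normal tempered stable} process. If $v=0$ and $\ell=\infty$, it is the isotropic $2\alpha$-stable process.

\begin{cor}
For any $y\in\mathbb R^d$, the bridge of this process to $y$ at time $T$ can be simulated exactly at $n$ times, at expected cost at most
$$
Cdn+C_d\log\log(16+\kappa),\qquad\kappa=\left(1/\ell+|v|^2/2\right)\max\{\sigma T^{1/\alpha},|y|^2\},
$$
where $C_d$ depends only on $d$. For isotropic stable processes, $\kappa=0$.
\end{cor}

\begin{proof}
Given $\tau_T=x$ and $X_T=y$, the process $\tau$ is a one-sided bridge, and $B_u+vu$ is an independent Brownian bridge to $y$ at time $x$. By Theorem \ref{thrm: main}, it remains to simulate $\tau_T$ given $X_T=y$. Its density has the form \eqref{eq: target} with $\lambda=-1/\ell-|v|^2/2$ and $s_1=-\sigma T^{1/\alpha}$, except that the last factor is replaced by the elementary function
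$$
Q(x)=x^{-d/2}e^{-|y|^2/(2x)},\qquad x>0.
$$

We check that the proof of Theorem \ref{thrm: product} applies, with constants that depend on $d$. Where $|y|^2/(4x)\le M$, the function $Q$ is comparable to a tail piece with $\beta=0$. Elsewhere it is proportional to $\zeta^{d/4}e^{-2\sqrt\zeta}$, where $\sqrt\zeta=|y|^2/(4x)$. This is a core piece of index $1/2$ and depth $M$ with $s=-|y|^2/8$, apart from the exponent $d/4$. If $M\ge\max\{400,d^2\}$, then \eqref{eq: core} still gives $|(\log\zeta^{d/4})'|\le1/\rho$, which is all that we need from this factor.

That proof used the equality of the two indices in two places: to multiply two tail pieces with $\beta>0$, and to find $m_0$ when $s_1s_2<0$. Neither situation occurs here. So Algorithm \ref{alg: product} applies, with only one Bernoulli variable in Step 4.
\end{proof}

We have shown that bridges of stable and CTS processes can be simulated exactly at a bounded expected cost per point. Our aim was uniformity. The constants that come from the proofs are large, we have not optimized them, and we report no numerical experiments. An implementation should tighten the envelopes, for instance by subdividing their intervals. This does not affect exactness as long as they remain upper bounds.

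Two questions remain open. The first is whether the set-up term $\log\log(16+\kappa)$ can be removed. It arises only from dividing the terminal value between the two components, and that division is not part of the output. The second is whether a comparable bound holds for the general tempering functions of \cite{Rosinski}, or for multivariate processes with an arbitrary spectral measure.

\end{document}
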